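\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\usepackage[round]{natbib}

\newcommand{\ba}{\mathbf{a}}
\newcommand{\bb}{\mathbf{b}}
\newcommand{\bc}{\mathbf{c}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\calD}{\mathcal{D}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\err}{\operatorname{err}}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}

\title{Certified Data Removal Beyond the Newton Step}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A linear model can forget training samples without rereading its training set: one stores the Hessian, takes a Newton step, and hides the error with noise. Is the Hessian the best use of that memory? We show that it is not. With the same $O(d^2)$ memory in dimension $d$, the error bound of Guo et al.\ can be divided by $\sqrt d$ for the losses they consider, and by $d/\log n$ for logistic regression on $n$ samples. The second result gives pure $\epsilon$-certified removal with a perturbation whose norm is bounded independently of the dimension. We extend both mechanisms to larger memories and prove lower bounds that match them up to logarithmic factors.
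\end{abstract}

\section{Introduction}
A service that has trained a model on user data may later be asked to remove some of that data. By then the training set may be expensive to read, or no longer available. The service must work from whatever it stored at training time. How closely can it reproduce the model that re-training would give?

\citet{guo2020} gave the standard answer for linear models with regularization parameter $\lambda$. After $m$ of $n$ samples are removed, one Newton step lands within $O(m^2/(\lambda^3n^2))$ of the re-trained model. Noise proportional to this error then certifies the removal. For a pure $\epsilon$ guarantee, the noise is $d/\epsilon$ times as large as the error. To our knowledge, the rate $m^2/n^2$ is still the best worst-case guarantee for mechanisms that store $O(d^2)$ numbers and do not read the remaining data.

We improve on it by storing a compressed copy of the terms that the Newton step ignores. For general losses, a subsample of $d$ points gains a factor $\sqrt d$ (Theorem~\ref{thm:general}). Our main result is for logistic regression, where the stored points receive \emph{vector-valued} weights (Theorem~\ref{thm:logistic}). With $O(d^2)$ memory, and for $m$ up to a constant times $\lambda^2n$, its error is
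\[
O\!\left(\frac{m^2}{\lambda^3n^2}\cdot\frac{\log n}{d}\cdot\min\Big\{1,\frac{n}{m\sqrt d}\Big\}\right).
\]
The noise needed for pure certified removal shrinks by the same factor (Theorem~\ref{thm:cr}). The construction also improves on Taylor approximations of every higher order at equal memory. Theorems~\ref{thm:lower-general} and~\ref{thm:lower-logistic} show that no summary of the same size does substantially better, whatever computation it uses.

\section{Certified Removal}
Let $\calD=\{(\bx_i,y_i)\}_{i=1}^n$ with $\bx_i\in\mathbb R^d$ and $\|\bx_i\|\le1$. Norms are Euclidean or spectral unless marked. A \emph{request} is a set $U$ of at most $m$ sample indices, where $m\ge1$. Following \citet{guo2020}, a mechanism $M$ performs $(\epsilon,\delta)$-\emph{certified removal} (CR) for a learning algorithm $A$ if
\[
P\big(M(A(\calD),\calD,U)\in\mathcal T\big)\le e^\epsilon P\big(A(\calD\setminus U)\in\mathcal T\big)+\delta
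\]
for all $\calD$, all requests $U$ and all measurable $\mathcal T$, and the same holds with the two probabilities exchanged. The case $\delta=0$ is called $\epsilon$-CR.

\paragraph{Removal from a summary.} The definition allows $M$ to re-train. We study mechanisms that compute a possibly randomized \emph{summary} of $\calD$ before $U$ is known, and afterwards see only the summary and the samples in $U$. The trained parameters count as part of the summary. The Newton update is such a mechanism, with a summary of $O(d^2)$ numbers.

\paragraph{Scope of the guarantee.} The certificate concerns the released model. As in \citet{sekhari2021}, the summary is private state. It contains the unperturbed minimizer and, in our case, some training points.

\section{Removal Mechanisms}
For a loss $\ell$ that is convex in its first argument, let
\[
L(\bw;\calD)=\sum_{(\bx,y)\in\calD}\ell(\bw^\top\bx,y)+\frac{\lambda|\calD|}{2}\|\bw\|^2 .
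\]
Write $\bw^*$ for its minimizer, $H=\nabla^2L(\bw^*;\calD)$, and $\bw_U$ for the minimizer on $\calD\setminus U$. Put
\[
\Lambda=\lambda n,\qquad r=m/\Lambda,\qquad d_\lambda=\min\{d,1/\lambda\}.
\]
We first construct estimates $\bw^-$ of $\bw_U$ and then add noise to certify them. An integer $s\ge1$ controls the size of the summary. The symbols $\lesssim$, $\asymp$ and $O(\cdot)$ hide constants that depend only on the order $q$ introduced in Section~\ref{sec:logistic}. Running times count operations on real numbers, with $\bw^*$ given. Proofs are in the appendix.

\subsection{Linear Classifiers}
\paragraph{Removal mechanism.} Let $H_U=\nabla^2L(\bw^*;\calD\setminus U)$ and $\Delta=|U|\lambda\bw^*+\sum_{i\in U}\nabla\ell(\bx_i^\top\bw^*,y_i)$. Both can be computed from $\bw^*$, $H$ and the removed samples. With $t_i=\bx_i^\top\bw^*$, define
\[
\psi_i(t)=\ell'(t_i+t,y_i)-\ell'(t_i,y_i)-\ell''(t_i,y_i)\,t .
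\]
The summary holds $\bw^*$, $H$ and $s$ samples with independent uniform indices $I_1,\dots,I_s$. Starting from $\bv_0=0$, iterate
\begin{equation}\label{eq:general}
\bv_{j+1}=H_U^{-1}\big(\Delta-N(\bv_j)\big),\qquad
N(\bv)=\frac ns\sum_{l=1}^s\psi_{I_l}(\bx_{I_l}^\top\bv)\bx_{I_l}-\sum_{i\in U}\psi_i(\bx_i^\top\bv)\bx_i ,
\end{equation}
and return $\bw^-=\bw^*+\bv_J$ with $J=1+\lceil\log_2s\rceil$. The first iterate is the Newton update.

\begin{theorem}\label{thm:general}
Suppose that $\|\nabla\ell(\bw^\top\bx_i,y_i)\|\le C$ for all $\bw$ and $i$, that $\ell''$ is $\gamma$-Lipschitz, and that $m\le\min\{n/2,\ \lambda^2n/(48\gamma C)\}$. For every $t\ge0$, with probability at least $1-e^{-t}$, all requests $U$ satisfy
\[
\frac\Lambda2\,\|\bw^--\bw_U\|\le\|\nabla L(\bw^-;\calD\setminus U)\|\lesssim\frac{\gamma C^2m^2}{\lambda^2n}\sqrt{\frac{1+t}{s}} .
\]
\end{theorem}

Under the same assumptions on the loss, Theorems 1 and 4 of \citet{guo2020} bound the gradient residual by $4\gamma C^2m^2/(\lambda^2(n-m))$. Taking $s=d$ gains a factor of order $\sqrt d$ with the same $O(d^2)$ memory and $O(d^3+md^2)$ removal time. The restriction $m\le\lambda^2n/(48\gamma C)$ loses little. Beyond it their bound exceeds $Cm/12$, while leaving $\bw^*$ unchanged gives a residual of at most $2Cm$.

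\subsection{Logistic Regression}\label{sec:logistic}
For the logistic loss, the sampling rate $s^{-1/2}$ can be improved to $s^{-1}$, and for large requests to $s^{-3/2}$. Absorb the labels into the $\bx_i$, so that $\ell(t)=\log(1+e^{-t})$. Fix an order $q\ge2$. The case $q=2$ corresponds to storing the Hessian.

\paragraph{Re-training as a fixed point.} Let $h_i=\ell''(t_i)$ and expand $\psi_i(t)=h_i\sum_{p\ge2}a_{ip}t^p$. We will show that $|a_{ip}|\le2$. Set $W=(\Lambda H^{-1})^{1/2}$ and $\bz_i=W\bx_i$, and define
\[
R_p(\bu)=\frac1\Lambda\sum_{i=1}^nh_ia_{ip}(\bz_i^\top\bu)^p\bx_i,\qquad
\Delta_U(\bu)=\frac1\Lambda\sum_{i\in U}\big[\ell'(t_i+\bz_i^\top\bu)\bx_i+\lambda(\bw^*+W\bu)\big].
\]
For $\|\bu\|<1$ we have $\nabla L(\bw^*+W\bu;\calD\setminus U)/\Lambda=W^{-1}\bu+\sum_{p\ge2}R_p(\bu)-\Delta_U(\bu)$. Hence $\bw^*+W\bu=\bw_U$ exactly when $\bu$ is a fixed point of
\[
F(\bu)=W\Delta_U(\bu)-W\sum_{p\ge2}R_p(\bu).
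\]
Only $\Delta_U$ depends on the request. We store $\bw^*$, $W$ and the polynomials $R_2,\dots,R_{q-1}$ in full, which takes $O(d^q)$ numbers. We compress the degrees $q\le p\le\bar p:=q+\lceil\log_2s\rceil$ and discard the others.

\paragraph{Compressing one degree.} Let $\tau=\sum_ih_i\|\bz_i\|^2/\Lambda$. We may assume $\tau>0$, since otherwise all $\bx_i$ vanish. For the indices with $\bx_i\ne0$, define
\[
\mu_i=\frac{h_i\|\bz_i\|^2}{\Lambda\tau},\qquad
\phi_i=\frac{a_{ip}\,\bz_i^{\otimes p}}{2\|\bz_i\|^2},\qquad
T=\sum_i\mu_i\bx_i\phi_i^\top .
\]
Then $\mu$ is a probability distribution and $R_p(\bu)=2\tau T\bu^{\otimes p}$. With $s_p=\lceil2^{q-p}s\rceil$, form three objects.
\begin{enumerate}[(1)]
\item $\hat T$ is the average of $\bx_i\phi_i^\top$ over $s_p$ independent draws $i\sim\mu$.
\item $\Phi$ has as columns the $\phi_i$ for $s_p$ further independent draws, and $Q=(I+\Phi\Phi^\top)^{-1}$.
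\item Let $\Sigma=\frac1n\sum_i\bz_i\bz_i^\top$. The columns of $\Xi$ are $\min\{s_p,d^p\}$ leading orthonormal eigenvectors of $\Sigma^{\otimes p}$, each a tensor product of eigenvectors of $\Sigma$. Put $\Pi=I-\Xi\Xi^\top$.
\end{enumerate}
The compressed operator is
\begin{equation}\label{eq:sketch}
\tilde T_p=\hat T+\big[(T-\hat T)\Phi(I+\Phi^\top\Phi)^{-1}\big]\Phi^\top+\big[(T-\hat T)Q\,\Xi\big]\Xi^\top .
\end{equation}
Since $I-Q=\Phi(I+\Phi^\top\Phi)^{-1}\Phi^\top$, its error factorizes:
\begin{equation}\label{eq:factor}
E_p:=T-\tilde T_p=(T-\hat T)\,Q\,\Pi .
\end{equation}
Each factor can save about $s_p^{-1/2}$. The first is a sampling error. The second suppresses the directions in which that error has large variance. The third removes the directions in which a large request can move the model furthest.

The columns of the bracketed matrices in \eqref{eq:sketch} are the vector-valued weights. The polynomial $\tilde T_p\bu^{\otimes p}$ is a sum of at most $3s_p$ terms, each a vector in $\mathbb R^d$ times a product of $p$ linear forms in $\bu$. We store it in this form, using $O(ps_pd)$ numbers.

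\paragraph{Removal mechanism.} Let $\rho=4r$, and let $\operatorname{clip}$ be the projection onto the ball of radius $3\rho^q$. Starting from $\bu_0=0$, iterate $\bu_{j+1}=\tilde F(\bu_j)$, where
\begin{equation}\label{eq:iteration}
\tilde F(\bu)=W\Delta_U(\bu)-W\sum_{2\le p<q}R_p(\bu)-\operatorname{clip}\Big(2\tau W\sum_{p=q}^{\bar p}\tilde T_p\bu^{\otimes p}\Big).
\end{equation}
Return $\bw^-=\bw^*+W\bu_J$ with $J=\lceil\log_2(s^2/\rho^q)\rceil$.

\begin{theorem}\label{thm:logistic}
Let $\ell$ be the logistic loss, $\lambda\le1$ and $m\le\lambda n/1600$. For $t\ge0$, put $\theta=(t+2\log(2n))/s$.
\begin{enumerate}[(i)]
\item With probability at least $1-e^{-t}$, all requests $U$ satisfy
\[
\|\bw^--\bw_U\|\lesssim r^q\min\{1,\ d_\lambda\theta\}.
\]
\item If also $m\le\lambda^2n/128$, then for each fixed request $U$, with probability at least $1-e^{-t}$,
\[
\|\bw^--\bw_U\|\lesssim r^qd_\lambda\theta\,\min\Big\{1,\sqrt{(n/m)^q/s}\Big\}.
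\]
\end{enumerate}
The summary has $O(d^q+sd)$ numbers, each of which may be rounded to $O(\log(nds))$ bits. It is computed in time $O(nd^q+nsd+d^3+s^3)$. A removal takes time $O((d^q+sd+md)\log(ns))$.
\end{theorem}

\paragraph{Achieving certified removal.} We perturb the output, as in \citet{chaudhuri2011} and \citet{sekhari2021}. Under the loss perturbation of \citet{guo2020}, the residual depends on the noise, and the density of the output has a Jacobian factor that a norm bound alone does not control. Our error is random, but its exponential tail still permits $\delta=0$.

\begin{theorem}\label{thm:cr}
Let $\epsilon,\delta\in(0,1)$. Suppose that $P(\|\bw^--\bw_U\|>\alpha(t))\le e^{-t}$ for all datasets of size $n$, all requests and all $t\ge0$, where $\alpha$ does not depend on the data and $0<\alpha(t)\le(1+t)\alpha(0)$. Let $A$ return the minimizer of $L$ plus a random vector $\bb$, and let $M$ return $\bw^-$ plus an independent copy of $\bb$.
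\begin{enumerate}[(i)]
\item If $\bb$ has density proportional to $\exp(-\epsilon\|\bb\|/(3\alpha(0)))$, then $M$ is $\epsilon$-CR for $A$.
\item If $\bb$ has independent centered Gaussian entries of standard deviation $2\alpha(\log\frac2\delta)\sqrt{\log(2.5/\delta)}/\epsilon$, then $M$ is $(\epsilon,\delta)$-CR for $A$.
\end{enumerate}
\end{theorem}

Each bound in Theorems~\ref{thm:general} and~\ref{thm:logistic} supplies such a function $\alpha$. In case (i), $\|\bb\|$ has a Gamma distribution with shape $d$ and scale $3\alpha(0)/\epsilon$. Choosing $q=2$ and $s=d$ cancels the factor $d$.

\begin{corollary}\label{cor:main}
For logistic regression with $\lambda\le1$, $m\le\lambda n/1600$ and $\epsilon\in(0,1)$, there is an $\epsilon$-CR mechanism with $O(d^2)$ memory, $O(nd^2+d^3)$ preprocessing time and $O((d^2+md)\log(nd))$ removal time whose output satisfies
\[
\big(\E\|M-\bw_U\|^2\big)^{1/2}\lesssim\frac{r^2d_\lambda\log n}{\epsilon}\le\frac{m^2\log n}{\epsilon\lambda^3n^2}.
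\]
The same bound holds for the perturbation added by $A$. If also $m\le\lambda^2n/128$, both bounds may be multiplied by $\min\{1,n/(m\sqrt d)\}$.
\end{corollary}

\subsection{Practical Considerations}
\paragraph{Comparison with the Newton update.} The noise in Theorem 3(i) of \citet{guo2020} moves the parameters by up to order $dm^2/(\epsilon\lambda^3n^2)$. Corollary~\ref{cor:main} replaces $d$ by $\log n$. Some improvement is available from analysis alone, since self-concordance \citep{bach2010} removes one factor $1/\lambda$ from the Newton bound. That is as far as the Newton update goes: its error can be $\Omega(r^2)$ in every dimension (Appendix~\ref{app:newton}). Measured against $r^2$, Theorem~\ref{thm:logistic}(i) with $s=d$ gains a factor of order $\lambda d/\log n$ when this exceeds one. When $\lambda\le1/d$, it needs more than $d^2$ memory to gain anything, and Theorem~\ref{thm:lower-logistic} shows that this is unavoidable.

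\paragraph{Larger summaries.} Storing the derivatives of $L$ up to order $q$ takes $O(d^q)$ numbers and leaves a remainder of order $r^q$. With $s=d^{q-1}$, Theorem~\ref{thm:logistic} uses the same memory and has error $O(r^qd_\lambda\log(n)/d^{q-1})$. For $q\ge3$ the gain is at least of order $d^{q-2}/\log n$ for every $\lambda\le1$.

\paragraph{Multiple removals.} Successive requests are served by applying the mechanism to their union, until it exceeds $m$ samples. Theorems~\ref{thm:general} and~\ref{thm:logistic}(i) hold for all requests on a single event, so their error bounds remain valid for requests chosen after seeing earlier models or the summary. Theorem~\ref{thm:logistic}(ii) and Theorem~\ref{thm:cr} are stated for a fixed request.

\subsection{Lower Bounds}
For a given loss and given $n,d,m,\lambda$, let
\[
\err(S)=\inf_M\ \sup_{\calD,U}\ \big(\E\|M-\bw_U\|^2\big)^{1/2},
\]
where $M$ ranges over mechanisms with a summary of $S$ bits. They may use unlimited time and free random bits shared between training and removal, and they need not be certified. Write $k=S/d$.

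\begin{theorem}\label{thm:lower-general}
Let $1\le k\le n/384$ and $p=\lceil\log_2(48k)\rceil$. Suppose that $2p\le d$ and $p\le m\le\min\{n/6,\ \lambda^2n/(48\gamma C)\}$. There is a loss with three labels that satisfies the assumptions of Theorem~\ref{thm:general} and for which
\[
\err(S)\gtrsim\frac{\gamma C^2m^2}{\lambda^3n^2}\cdot\frac1{p^3\sqrt k}.
\]
\end{theorem}

If a stored number is counted as logarithmically many bits, this matches Theorem~\ref{thm:general} for $s\ge d$ up to logarithmic factors. The faster rates of Theorem~\ref{thm:logistic} therefore require more than a Lipschitz second derivative.

\begin{theorem}\label{thm:lower-logistic}
For each $q\ge2$ there is $c>0$ such that the following holds for the logistic loss. If $\lambda\le1$, $q\le m\le c\lambda n$ and $d\le k\le c\min\{d^q,\lambda nd_\lambda\}$, then
\[
\err(S)\gtrsim r^q\,\frac{d_\lambda}{k}\,\min\Big\{1,\sqrt{(n/m)^q/k}\Big\}.
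\]
\end{theorem}

Suppose in addition that $S$ exceeds a large constant times $d^q\log(nd)$, and that $m\le\lambda^2n/128$ or $k\le(n/m)^q$. Then Theorem~\ref{thm:logistic} with $s\asymp k/\log(nd)$ attains this bound up to a factor $O(\log^2(nd))$. The dependence on $m$, $n$, $\lambda$, $d$ and $S$ is thus determined in this range.

\section{Related Work}
The closest work is that of \citet{guo2020} and its extension to general strongly convex losses by \citet{sekhari2021}. \citet{suriyakumar2022} avoid repeated matrix inversion at the same quadratic rate. \citet{regehr2026} sharpen the risk analysis of the Newton mechanism; its noise contributes a term $d^2m^4/(\epsilon^2n^4)$ to their bound. \citet{kuang2026} optimize the noise over a sequence of Newton releases, and \citet{rubinstein2025} obtain sharper Newton bounds on well-behaved random data. Methods that revisit the remaining data can be more accurate, or exact \citep{neel2021,ullah2021,doikov2026}. Among them, \citet{vanwaerebeke2026} reduce the variance of stochastic gradients by anchoring them at the trained model. \citet{qiao2025} store a vector per sample. These last two groups of methods keep a state that grows with $n$.

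Higher-order expansions were developed for re-weighted estimators by \citet{giordano2019}, and polynomial summaries of generalized linear models by \citet{huggins2017}. Subsampling a Taylor remainder is a familiar control variate \citep{bardenet2017}, and Theorem~\ref{thm:general} is a uniform version of it. Correcting a sample mean by a kernel fit is the idea of control functionals \citep{oates2017}. The gain from treating a low-rank part exactly and sampling the rest also drives Hutch++ \citep{meyer2021}. Our bound involving $Q$ is the standard Nystr\"om estimate \citep{bach2013,rudi2015}. What we add is the three-factor compression \eqref{eq:factor}, its analysis on the set of models that removals can reach, and the lower bounds. The latter are encoding arguments, as are the bounds of \citet{liberty2016} for itemset sketches and of \citet{dexter2024} for values of the logistic loss. Here the decoder can only delete samples and observe approximate minimizers.

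\section{Conclusion}
A summary the size of the Hessian supports removal that is more accurate than the Newton step by a factor polynomial in the dimension. Several questions remain. (1) Our lower bounds concern the approximation error. We do not know whether the further factor $\sqrt d$ or $d$ paid for certification is necessary. (2) For logistic regression, the optimal error is open when $m\gg\lambda^2n$ and $k\gg(n/m)^q$. (3) It would be useful to certify the summary as well as the released model. (4) We have not optimized constants or run experiments, so the dimension at which the gain appears in practice is unknown.

\appendix
\section{Appendix}
The theorems are proved in the order in which they were stated.

\subsection{Proof of Theorem~\ref{thm:general}}
In this proof let $\rho=8Cm/\Lambda$, so that $\gamma\rho/\lambda\le1/6$. Stationarity of $\bw^*$ gives $\|\lambda\bw^*\|\le C$, hence $\|\Delta\|\le2Cm$. The retained objective is $\Lambda/2$-strongly convex. This gives the first inequality of the theorem and $\|H_U^{-1}\|\le2/\Lambda$.

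We have $|\psi_i(t)|\le\gamma t^2/2$ and $|\psi_i'(t)|\le\gamma|t|$. On the ball of radius $\rho$, the map $N$ therefore has norm at most $\frac34n\gamma\rho^2$ and Lipschitz constant at most $\frac32n\gamma\rho$. So the iteration \eqref{eq:general} maps this ball into itself and is $\frac12$-Lipschitz there. Let $R(\bv)=\sum_{i=1}^n\psi_i(\bx_i^\top\bv)\bx_i$, and let $\hat R(\bv)$ be the sampled term of $N(\bv)$. Then
\[
\nabla L(\bw^*+\bv_J;\calD\setminus U)=\big[N(\bv_J)-N(\bv_{J-1})\big]+\big[R(\bv_J)-\hat R(\bv_J)\big].
\]
Since $\|\bv_J-\bv_{J-1}\|\le2^{1-J}\rho/2$, the first bracket has norm at most $n\gamma\rho^2/s$.

For every $U$, the second bracket has norm at most $n\gamma\rho^2Z$, where
\[
Z=\sup_{\|\bv\|,\|\ba\|\le1}\Big(\frac1s\sum_{l}f_{\bv,\ba}(I_l)-\E f_{\bv,\ba}(I_1)\Big),\qquad
f_{\bv,\ba}(i)=\frac{\psi_i(\rho\,\bx_i^\top\bv)\,\bx_i^\top\ba}{\gamma\rho^2}.
\]
These functions take values in $[-\frac12,\frac12]$ and satisfy
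\[
(f_{\bv,\ba}(i)-f_{\bv',\ba'}(i))^2\le2(\bx_i^\top(\bv-\bv'))^2+2(\bx_i^\top(\ba-\ba'))^2 .
\]
The Sudakov--Fernique inequality states that, of two centered Gaussian processes, one with smaller mean-square increments has no larger expected supremum \citep{vershynin2018}. For independent standard Gaussians $g_l,g_l'$ it gives
\[
\E\sup_{\bv,\ba}\sum_lg_lf_{\bv,\ba}(I_l)\le\sqrt2\,\E\sup_{\bv,\ba}\sum_l\big(g_l\bx_{I_l}^\top\bv+g_l'\bx_{I_l}^\top\ba\big)\le2\sqrt{2s}.
\]
By symmetrization, $\E Z\le\frac2s\sqrt{\pi/2}\cdot2\sqrt{2s}\le8/\sqrt s$. Changing one index changes $Z$ by at most $1/s$. By the bounded-differences inequality, $Z\le8/\sqrt s+\sqrt{t/(2s)}$ with probability at least $1-e^{-t}$. \qed

\subsection{Proof of Theorem~\ref{thm:logistic}}
Now $\rho=4r\le1/400$. Let $\mathcal B$ be the ball of radius $\rho$ and $\sigma$ the sigmoid function. We first locate the fixed point of $F$.

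\begin{lemma}\label{lem:fixed}
We have $|a_{ip}|\le2$, $\|\phi_i\|\le1$ and $\tau\le\min\{d,1/(4\lambda)\}$. On $\mathcal B$, we have $\|R_p\|\le2\rho^p$ and $\|F\|\le3r+3\rho^2$, and $F$ is $\frac14$-Lipschitz. The map $F$ has a fixed point $\bu^*\in\mathcal B$, which can be written as $\bu^*=\sum_ic_i\bz_i$ with $\|\bc\|_1\le\rho$ and $\|\bc\|_\infty\le2/\Lambda$.
\end{lemma}

\begin{proof}
A direct calculation gives
\[
\frac{\ell'(t_i+t)-\ell'(t_i)}{h_i}=\frac{2\sinh(t/2)}{(1-\sigma(t_i))e^{-t/2}+\sigma(t_i)e^{t/2}} .
\]
For complex $|t|\le1$, the numerator has modulus at most $2\sinh\frac12<1.05$. The denominator has real part at least $e^{-1/2}\cos\frac12>0.53$. Cauchy's estimate gives $|a_{ip}|\le2$. Since $0\prec W\preceq I$, we get $\|\bz_i\|\le1$ and $\|\phi_i\|\le1$. Moreover,
\begin{equation}\label{eq:iso}
\frac1\Lambda\sum_ih_i\bz_i\bz_i^\top=I-W^2\preceq I .
\end{equation}
Taking traces gives $\tau\le d$, and $h_i\le\frac14$ gives $\tau\le1/(4\lambda)$.

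By \eqref{eq:iso}, $\frac1\Lambda\sum_ih_i|\bz_i^\top\bu|^p\le\rho^p$ on $\mathcal B$, so $\|R_p\|\le2\rho^p$. By \eqref{eq:iso} and Cauchy--Schwarz, $R_p$ is $2p\rho^{p-1}$-Lipschitz there. Since $|\ell'|\le1$ and $\|\lambda\bw^*\|\le1$, the map $\Delta_U$ has norm at most $3r$ and is $2r$-Lipschitz. Thus $\|F\|\le3r+3\rho^2\le\rho$, and $F$ has Lipschitz constant at most $2r+5\rho\le\frac14$. It has a fixed point $\bu^*\in\mathcal B$, and $\bw_U=\bw^*+W\bu^*$.

Stationarity of $\bw_U$ gives $\lambda\bw_U=-\frac1{n-|U|}\sum_{i\notin U}\ell'(\bx_i^\top\bw_U)\bx_i$. Substituting this into $\bu^*=F(\bu^*)$ yields $\bu^*=\sum_ic_i\bz_i$ with
\[
\Lambda c_i=\Big(\mathbf 1_{i\in U}-\frac{|U|}{n-|U|}\mathbf 1_{i\notin U}\Big)\ell'(\bx_i^\top\bw_U)-h_i\sum_{p\ge2}a_{ip}(\bz_i^\top\bu^*)^p .
\]
Hence $\|\bc\|_1\le2r+3\rho^2\le\rho$ and $\Lambda|c_i|\le2$.
\end{proof}

We use two inequalities of \citet[Theorems 1.1 and 1.6]{tropp2012}. Let $\bar Y$ be the average of $s$ independent copies of a random $d_1\times d_2$ matrix $Y$.
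\begin{itemize}
\item \emph{Chernoff.} If $0\preceq Y\preceq bI$ and $\E Y=I$, then $\bar Y\succeq I/2$ except with probability $d_1e^{-s/(8b)}$.
\item \emph{Bernstein.} If $\|Y\|\le1$ and $\max\{\|\E YY^\top\|,\|\E Y^\top Y\|\}\le v$, then for $x>0$ we have $\|\bar Y-\E Y\|\le\sqrt{2vx}+4x/3$ except with probability $(d_1+d_2)e^{-sx}$.
\end{itemize}
We apply them on the spans of the $\bx_i$, $\bz_i$ or $\phi_i$, which have dimension at most $n$.

\begin{lemma}\label{lem:sketch}
Fix $\bc\in\mathbb R^n$ and put $\theta_p=p\,(t+2\log(2n))/s_p\le p2^{p-q}\theta$. With probability at least $1-e^{-t}$, the following hold for all $q\le p\le\bar p$.
\begin{enumerate}[(a)]
\item $\tau\|WE_p\|\le\sqrt{2\tau\theta_p}+8\tau\theta_p$.
\item $\|E_p\bu^{\otimes p}\|\le8\theta_p$ for every $\bu\in\operatorname{conv}\{\pm\bz_1,\dots,\pm\bz_n\}$.
\item $\|E_p\bu^{\otimes p}\|\le8\theta_p(n\|\bc\|^2)^{p/2}/\sqrt{s_p}$ for $\bu=\sum_ic_i\bz_i$.
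\end{enumerate}
\end{lemma}

\begin{proof}
Fix $p$ and let $\delta_p=e^{-s_p\theta_p}\le e^{-t}(2n)^{-2p}$. Put $G=\sum_i\mu_i\phi_i\phi_i^\top$ and $\hat G=\Phi\Phi^\top/s_p$. We claim that, except with probability $n\delta_p$,
\begin{equation}\label{eq:nystrom}
\|QGQ\|\le17\theta_p .
\end{equation}
Let $\eta=16\theta_p$. If $\eta\ge1$, the claim follows from $\|G\|\le1$. Otherwise apply the Chernoff bound, with $b=2/\eta$, to $(G+\eta I)^{-1/2}(\phi_i\phi_i^\top+\eta I)(G+\eta I)^{-1/2}$. It gives $G\preceq2\hat G+\eta I$. Since $Q=(I+s_p\hat G)^{-1}$, we have $Q\hat GQ\preceq I/(4s_p)$, and \eqref{eq:nystrom} follows.

Condition on a value of $\Phi$ satisfying \eqref{eq:nystrom}. The sample defining $\hat T$ is independent of it, and $\Pi$ is deterministic.

For (a), apply the Bernstein bound to $Y=\bz_i(Q\phi_i)^\top$ with $x=\theta_p$. By \eqref{eq:iso}, $\E YY^\top\preceq\sum_i\mu_i\bz_i\bz_i^\top\preceq I/\tau$. Also $\E Y^\top Y\preceq QGQ$. Taking $v=1/\tau+17\theta_p$ and using \eqref{eq:factor} proves (a), except with probability $2n\delta_p$.

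Next, for a fixed unit tensor $f$, apply the same bound to $Y=\bx_i\phi_i^\top Qf$ with $v=17\theta_p$. It gives $\|(T-\hat T)Qf\|\le8\theta_p$. By homogeneity, each fixed tensor $f$ satisfies
\begin{equation}\label{eq:fixedf}
\|E_pf\|\le8\theta_p\|\Pi f\|
\end{equation}
except with probability $2n\delta_p$. Use this for the $n^p$ tensors $\bz_{j_1}\otimes\dots\otimes\bz_{j_p}$. Every $\bu^{\otimes p}$ in (b) is a convex combination of these tensors and their negatives, so (b) follows.

For (c), use \eqref{eq:fixedf} once more with $f=\bu^{\otimes p}$. Cauchy--Schwarz gives $\bu\bu^\top\preceq n\|\bc\|^2\Sigma$, and hence $ff^\top\preceq(n\|\bc\|^2)^p\Sigma^{\otimes p}$. The trace of $\Sigma^{\otimes p}$ is at most one, so $\|\Pi\Sigma^{\otimes p}\Pi\|\le1/s_p$. Therefore $\|\Pi f\|^2\le(n\|\bc\|^2)^p/s_p$.

The total failure probability is at most $\sum_{p\ge2}7n^{p+1}\delta_p\le e^{-t}$.
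\end{proof}

\paragraph{Error of the iteration.} Put $\zeta=\rho^q/s^2$ and $\mathcal E(\bu)=2\tau\sum_{p=q}^{\bar p}WE_p\bu^{\otimes p}$. On $\mathcal B$, the vector $W\sum_{p\ge q}R_p(\bu)$ has norm at most $3\rho^q$, so clipping leaves it unchanged. The degrees above $\bar p$ contribute at most $\rho^{\bar p}\le\zeta$. Since clipping is nonexpansive,
\begin{equation}\label{eq:perturb}
\|\tilde F(\bu)-F(\bu)\|\le\min\{6\rho^q,\ \|\mathcal E(\bu)\|+\zeta\}.
\end{equation}
To cover rounding, we allow a further error $\zeta$ in each step and in the output. The iterates stay in $\mathcal B$ because $3r+3\rho^2+7\rho^q\le\rho$. Write $e_j=\|\bu_j-\bu^*\|$, so that $\|\bw^--\bw_U\|\le e_J+\zeta$. We always have $e_{j+1}\le e_j/4+7\rho^q$, and hence $e_J\le11\rho^q$. This proves (i) when $d_\lambda\theta>1$.

In the remaining cases $\mathcal E$ is $\frac14$-Lipschitz on $\mathcal B$. Indeed, its Lipschitz constant is at most $2\sum_p\tau\|WE_p\|p\rho^{p-1}$.
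\begin{itemize}
\item If $d_\lambda\theta\le1$, Lemma~\ref{lem:sketch}(a) gives $\tau\|WE_p\|\le10p2^{p-2}$. The constant is then at most $20\rho\sum_{p\ge2}p^2(2\rho)^{p-2}\le100\rho\le\frac14$.
\item If $m\le\lambda^2n/128$, use $\|E_p\|\le2$. The constant is then at most $9\tau\rho\le9m/(\lambda^2n)\le\frac14$, for every $t$.
\end{itemize}
Now \eqref{eq:perturb} gives $e_{j+1}\le e_j/2+\|\mathcal E(\bu^*)\|+2\zeta$, and so
\[
\|\bw^--\bw_U\|\le2\|\mathcal E(\bu^*)\|+6\zeta .
\]
The term $6\zeta$ is within both claimed bounds, since $d_\lambda\theta\ge1/s$. By Lemma~\ref{lem:fixed}, $\bu^*/\rho\in\operatorname{conv}\{\pm\bz_i\}$ for every request. Lemma~\ref{lem:sketch}(b) therefore gives, for all requests at once,
\[
\|\mathcal E(\bu^*)\|\le16\tau\theta\sum_{p\ge q}p2^{p-q}\rho^p\lesssim r^qd_\lambda\theta .
\]
This proves (i) and the first bound in the minimum of (ii).

For the second bound, fix $U$. The vector $\bc$ of Lemma~\ref{lem:fixed} is then deterministic, and
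\[
n\|\bc\|^2\le n\|\bc\|_1\|\bc\|_\infty\le\kappa^2:=\frac{8m}{\lambda^2n}=\frac{8r^2n}{m}\le\frac1{16}.
\]
Lemma~\ref{lem:sketch}(c) gives
\[
\|\mathcal E(\bu^*)\|\le\frac{16\tau\theta}{\sqrt s}\sum_{p\ge q}p\,2^{3(p-q)/2}\kappa^p\lesssim r^qd_\lambda\theta\sqrt{(n/m)^q/s}.
\]

\paragraph{Costs.} We have $\sum_pps_p=O(s)$ and $J=O(\log(ns))$, which gives the memory and the removal time. Computing $W$, the $\bz_i$, the eigenvectors of $\Sigma$ and the uncompressed polynomials takes time $O(nd^q+d^3)$. Power-series division gives all $a_{ip}$ in time $O(n\bar p^{\,2})$. A best-first search over tuples of sorted eigenvalues selects the columns of $\Xi$. An inner product of two product tensors costs $O(pd)$. So $(T-\hat T)\Phi$, $(T-\hat T)\Xi$, $\Phi^\top\Phi$ and $\Phi^\top\Xi$ cost $O((n+s_p)s_ppd)$, and the weights in \eqref{eq:sketch} cost a further $O(s_p^3+s_p^2d)$. Summing over $p$ gives the stated time.

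Finally, $\|\bw^*\|\le1/\lambda\le n$ and $\tau\le d$. The entries of $W$ and of the tensors of $R_2,\dots,R_{q-1}$ are at most $2$ in absolute value. The bracketed matrices in \eqref{eq:sketch} have norm at most $2$, and the stored linear forms can be taken of norm at most $1$. Clipping and $\ell'$ are $1$-Lipschitz. Consequently, changing every stored number by at most $\xi\le1/d$ changes $\tilde F(\bu)$ and $\bw^*+W\bu$ on $\mathcal B$ by at most $(nds)^{O(1)}\xi$. Since $\zeta\ge n^{-q}s^{-2}$, it suffices to keep $O(\log(nds))$ bits per number. \qed

\subsection{Proof of Theorem~\ref{thm:cr}}
(i) Let $X=\|\bw^--\bw_U\|/\alpha(0)$. It is stochastically dominated by one plus a standard exponential variable. Conditionally on the summary, the ratio of the densities of $\bw^-+\bb$ and $\bw_U+\bb$ lies in $[e^{-\epsilon X/3},e^{\epsilon X/3}]$ everywhere. The second density does not depend on the summary. After averaging, the ratio is at most $\E e^{\epsilon X/3}\le e^{\epsilon/3}/(1-\epsilon/3)\le e^\epsilon$. By Jensen's inequality, it is at least $e^{-\epsilon\E X/3}\ge e^{-\epsilon}$.

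(ii) For $\epsilon<1$, two isotropic Gaussians whose means are at distance at most $a$ satisfy the $(\epsilon,\delta')$ inequalities if their common standard deviation exceeds $a\sqrt{2\log(1.25/\delta')}/\epsilon$ \citep[Theorem 3.22]{dwork2014}. Apply this with $\delta'=\delta/2$, conditionally on any summary for which $\|\bw^--\bw_U\|\le\alpha(\log\frac2\delta)$. The other summaries have probability at most $\delta/2$, which adds at most $\delta/2$ to each inequality. \qed

\subsection{Proof of Theorem~\ref{thm:lower-general}}
Both lower bounds hide a sign matrix in the data and read it back through removals.

\begin{lemma}\label{lem:decode}
Let $V$ be uniform on a set containing at least half of $\{\pm1\}^{k'\times d'}$, where $k'd'\ge24S$ and $S\ge1$. Let $\bv_a$ be the rows of $V/\sqrt{d'}$. If the vectors $\hat\bv_a$ are computed from an $S$-bit summary of $V$, with any shared randomness independent of $V$, then $\E\sum_a\|\hat\bv_a-\bv_a\|^2\ge k'/8$.
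\end{lemma}

\begin{proof}
Fix the shared randomness, so that there are at most $2^S$ possible estimates. By Hoeffding's inequality, a fraction at most $e^{-k'd'/8}$ of all sign matrices differ from a given one in at most $k'd'/4$ entries. Since $2\cdot2^Se^{-3S}\le\frac12$, with probability at least $\frac12$ the estimate has more than $k'd'/4$ wrong signs. Each contributes at least $1/d'$ to the sum.
\end{proof}

\paragraph{The loss.} Put $k'=2^p\in[48k,96k]$ and $d'=d-p$, so that $k'd'\ge24S$. Let
\[
m'=\lfloor m/p\rfloor,\quad\nu=\lfloor n/(4k')\rfloor,\quad\Lambda'=\lambda(n-m),\quad h=\frac{Cm'}{\Lambda'\sqrt{2p}},\quad\xi=\frac{\gamma h^2}{64}.
\]
Then $h\le2Cm/(p\Lambda)$ and $\gamma h\le\lambda/(24p)$. It follows that
\begin{equation}\label{eq:small}
(2p+1)\xi\le\lambda h/4\le C .
\end{equation}
The labels are $0$, $+$ and $-$. Set $\ell(t,0)=-Ct$, and
\[
\ell'(t,\pm)=\xi\,\big(2j\pm(-1)^j\big)\qquad\text{for }|t-jh|\le h/4,\quad j=0,\dots,p .
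\]
From one plateau to the next, $\ell'$ rises by $0$ or $4\xi$. In the second case, let $\ell''$ on the gap be a tent with slopes $\pm\gamma$, whose area is $\gamma h^2/16=4\xi$. Let $\ell''$ vanish elsewhere. The loss is convex, $\ell''$ is $\gamma$-Lipschitz, and $|\ell'|\le C$ by \eqref{eq:small}.

\paragraph{The data.} Write $\mathbb R^d=\mathbb R^p\oplus\mathbb R^{d'}$. Let $V$ be a uniform sign matrix with rows indexed by $a\in\{0,1\}^p$. For each $a$ and each sign, include $\nu$ copies of $\bx_a^\pm=(a/\sqrt{2p},\ \pm\bv_a/\sqrt2)$ with label $\pm$. For $j\le p$, include $m'$ copies each of $\be_j$ and $-\be_j$ with label $0$. Fill up to $n$ samples with zero vectors, of which there are at least $m$. For $b\in\{0,1\}^p$, the request $U_b$ consists of the copies of $-\be_j$ with $b_j=1$, padded with zero vectors to size $m$. It does not depend on $V$.

\paragraph{Decoding.} Consider
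\[
\bw=\frac{Cm'}{\Lambda'}(b,0)-\frac{\nu\xi}{\Lambda'}\sum_{a,\pm}\big(2a^\top b\pm(-1)^{a^\top b}\big)\bx_a^\pm .
\]
The first term has inner product $h\,a^\top b$ with $\bx_a^\pm$. The second has norm at most $(2p+1)\xi/\lambda\le h/4$. So $\bw^\top\bx_a^\pm$ lies on the plateau $j=a^\top b$, and the display says that the retained gradient vanishes at $\bw$. Hence $\bw=\bw_{U_b}$. Its last $d'$ coordinates are $-\vartheta\sum_a(-1)^{a^\top b}\bv_a$, where $\vartheta=\sqrt2\,\nu\xi/\Lambda'$.

Let a mechanism have worst-case root-mean-square error $\alpha$, and let $\hat\by_b$ be the last $d'$ coordinates of its output on $U_b$. Define $\hat\bv_a=-\vartheta^{-1}\E_b[(-1)^{a^\top b}\hat\by_b]$, with $b$ uniform. Parseval's identity and Lemma~\ref{lem:decode} give $\alpha^2\ge\vartheta^2k'/8$. Thus $\alpha\gtrsim\gamma h^2/(\lambda\sqrt k)$, and $h\gtrsim Cm/(\Lambda p^{3/2})$ completes the proof. \qed

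\subsection{Proof of Theorem~\ref{thm:lower-logistic}}
We choose a small constant $c_1$ and then a much smaller $c$, both depending only on $q$. The hypotheses then force $d$ and $n/m$ to be large and $r$ to be small. The sign matrix will be hidden in the derivatives of $L$ of order $q+1$.

\paragraph{A hypergraph.} Let
\[
K_0=\Big\lfloor\min\Big\{\frac d{4q},\frac n{8m}\Big\}\Big\rfloor\ge\frac{d_\lambda}{8q},\qquad g=\Big\lceil\frac{(73k)^{1/q}}{K_0}\Big\rceil,\qquad K=gK_0 .
\]
The vertices form $q$ disjoint copies of $\mathbb Z_K$, each split into $K_0$ blocks of size $g$. An edge has one vertex in each copy.
\begin{itemize}
\item If $g=1$, the edge set is a union of orbits of $\mathbb Z_K^q$ under addition of $(1,\dots,1)$, with $k'\in[72k,73k]$ edges in all. This is possible since orbits have size $K\le k$ and $K^q\ge73k$.
\item If $g\ge2$, take all $k'=K^q$ edges. Here $K\le2(73k)^{1/q}\le d/(4q)$. Thus $K_0\le d/(8q)$, which forces $K_0=\lfloor n/(8m)\rfloor$.
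\end{itemize}
In both cases $72k\le k'\lesssim k$ and $qK\le d/4$, and every vertex lies in $k'/K$ edges. Also
\begin{equation}\label{eq:g}
g\lesssim\max\{1,\ k^{1/q}m/n\}.
\end{equation}
We have $qg\le m$, by $m\ge q$ if $g=1$ and by $k\le cn$ if $g\ge2$. A \emph{cell} is a choice of one block in each copy. Every edge lies in exactly one cell, and a cell that contains an edge contains $g^q$ of them.

\paragraph{The data.} Use one coordinate $\be_0$, one coordinate $\be_a$ for each vertex $a$, and $d'=\lfloor d/2\rfloor$ further coordinates, which we call \emph{hidden}. Then $k'd'\ge24S$ and $k'\ge d'$. For an absolute constant $C_0$, at least half of the $k'\times d'$ sign matrices satisfy $\|V\|^2\le C_0k'$ \citep[Theorem 4.4.5]{vershynin2018}. Draw $V$ uniformly from these. Its normalized rows $\bv_B$, indexed by the edges $B$, are placed in the hidden coordinates.

The function $\ell^{(q+1)}$ is analytic and not identically zero. So we can fix $0<\beta\le(q+2)^{-1/2}$ such that it has no zero in $(0,3\beta]$. Put
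\[
n_0=\lfloor n/8\rfloor,\qquad m'=\lfloor m/(qg)\rfloor\ge1,\qquad\nu=\lfloor c_1\Lambda d_\lambda/(2^qk')\rfloor\ge1 .
\]
The dataset has all labels $+1$ and contains:
\begin{itemize}
\item $2n_0$ copies of $\be_0$ and $n_0$ copies of $-\be_0$;
\item $m'$ copies each of $\be_a$ and $-\be_a$ for every vertex $a$, at most $2K_0m\le n/4$ points in all;
\item for every edge $B$ and every $\varsigma\in\{\pm1\}^B$, $\nu$ copies of the \emph{carrier}
\[
\beta\Big(\be_0+\sum_{a\in B}\varsigma_a\be_a+\Big(\prod_{a\in B}\varsigma_a\Big)\bv_B\Big).
\]
\end{itemize}
There are $N=2^qk'\nu\le c_1\Lambda d_\lambda$ carriers. For small $c_1$, we have $N\le n_0/2$ and $N/K\le\Lambda$. Fill up to $n$ samples with zero vectors.

A request is given by a cell and a sign $\eta_a$ for each of its $qg$ vertices. It removes the copies of $-\eta_a\be_a$. It has size $qgm'\le m$ and does not depend on $V$. Let $\Lambda'=\lambda(n-qgm')\in[\Lambda/2,\Lambda]$.

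\paragraph{A restricted minimizer.} Let $\bar\bw$ minimize the retained objective subject to all hidden coordinates being zero. On this subspace the objective does not depend on $V$, and the total loss of the carriers is even in each vertex coordinate. By uniqueness of the minimizer, $\bar w_a=0$ for vertices outside the cell and $\bar w_a=\eta_a\omega_a$ inside it. The numbers $\omega_a$ and $\bar w_0$ do not depend on $\eta$ or $V$.

With the other coordinates fixed, $\omega_a$ minimizes $G(\omega)+m'\ell(\omega)$, where $G$ is even and $\Lambda/2\le G''\le\Lambda+N/K\le2\Lambda$. The equation $G'(\omega_a)=m'\sigma(-\omega_a)$ then gives
\[
\frac{m'}{8\Lambda}\le\omega_a\le\frac{m'}\Lambda,\qquad\text{so that}\qquad\omega_a\asymp r/g .
\]
Stationarity in the coordinate $\be_0$ gives
\[
0\le\Lambda'\bar w_0+n_0\big(3\sigma(\bar w_0)-2\big)\le N\le n_0/2 .
\]
The expression in $\bar w_0$ is increasing. It exceeds $n_0/2$ at $2$, and it is negative at $1/40$ because $\Lambda'\le16n_0$. Hence $1/40<\bar w_0<2$.

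\paragraph{The gradient at $\bar\bw$.} The retained gradient at $\bar\bw$ has only hidden coordinates, and equals
\[
\nu\beta\sum_B\bv_B\sum_{\varsigma\in\{\pm1\}^B}\Big(\prod_{a\in B}\varsigma_a\Big)\,\ell'\Big(\beta\bar w_0+\beta\sum_{a\in B}\varsigma_a\bar w_a\Big).
\]
If $B$ is not in the cell, then $\bar w_a=0$ for some $a\in B$ and the inner sum vanishes. If $B$ is in the cell, put $\eta_B=\prod_{a\in B}\eta_a$. The inner sum is then
\[
\eta_B\int_{\prod_{a\in B}[-\beta\omega_a,\,\beta\omega_a]}\ell^{(q+1)}\Big(\beta\bar w_0+\sum_{a\in B}\xi_a\Big)\,d\xi .
\]
Since $\sum_{a\in B}\omega_a\le r\le1/80$, the argument stays in $[\beta/80,3\beta]$. There $\ell^{(q+1)}$ has constant sign and $|\ell^{(q+1)}|\asymp1$. The gradient is therefore $-\Lambda'\by$, where
\[
\by=\sum_{B\text{ in the cell}}\vartheta_B\eta_B\bv_B,\qquad|\vartheta_B|\asymp\vartheta:=\frac\nu\Lambda\Big(\frac rg\Big)^q .
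\]
The $\vartheta_B$ do not depend on $\eta$ or $V$, and the implied constants do not depend on $c_1$.

\paragraph{The re-trained model.} The retained Hessian, averaged over the segment from $\bar\bw$ to $\bw_U$, has the form $\Lambda'I+\Gamma$ with $0\preceq\Gamma\preceq\frac14\sum_i\bx_i\bx_i^\top$. Thus $\bw_U-\bar\bw=\Lambda'(\Lambda'I+\Gamma)^{-1}\by$. For $x\ge0$ we have $(x/(\Lambda'+x))^2\le x/(4\Lambda')$. Only the carriers have hidden coordinates, so
\begin{equation}\label{eq:close}
\|\bw_U-\bar\bw-\by\|^2\le\frac{\by^\top\Gamma\by}{4\Lambda'}\le\frac{N\|V\|^2}{16\Lambda'k'd'}\|\by\|^2\le C_0c_1\|\by\|^2 .
\end{equation}

\paragraph{Decoding.} Let a mechanism have worst-case root-mean-square error $\alpha$, and let $\hat\by$ be the hidden part of its output. For each edge $B$, use the requests of its cell to define $\hat\bv_B=\E_\eta[\eta_B\hat\by]/\vartheta_B$, with $\eta$ uniform. The functions $\eta_B$ are orthonormal, so $\E_\eta\|\by\|^2\lesssim g^q\vartheta^2$. Bessel's inequality and \eqref{eq:close} give
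\[
\E\sum_{B\text{ in the cell}}\vartheta_B^2\|\hat\bv_B-\bv_B\|^2\le\E\,\E_\eta\|\hat\by-\by\|^2\lesssim\alpha^2+c_1g^q\vartheta^2 .
\]
Summing over the $k'/g^q$ cells that contain edges and applying Lemma~\ref{lem:decode}, we obtain $g^q\vartheta^2\lesssim\alpha^2+c_1g^q\vartheta^2$. Fix $c_1$ small enough to absorb the last term. Then $\nu\gtrsim\Lambda d_\lambda/k$, and
\[
\alpha\gtrsim g^{q/2}\vartheta\gtrsim r^q\,\frac{d_\lambda}k\,g^{-q/2}.
\]
The theorem follows from \eqref{eq:g}. \qed

\subsection{The Newton Update Can Have Error $\Omega(r^2)$}\label{app:newton}
Assume the hypotheses of Theorem~\ref{thm:logistic}. Take $\lfloor\Lambda/2\rfloor$ copies of a unit vector, fill up with zero vectors, and remove $m$ of the copies. The problem is one-dimensional, with $w^*\in[0.2,0.25]$ and
\[
|\Delta|=m\,\sigma(-w^*)\big(1-\lfloor\Lambda/2\rfloor/n\big)\asymp m .
\]
The Newton update and the re-trained model both lie within $2r$ of $w^*$. On that interval, the retained objective has $L''\asymp\Lambda$ and $-L'''\asymp\Lambda$. The Newton step thus has length of order $r$. By Taylor's theorem it leaves a gradient of order $\Lambda r^2$, so its distance from the re-trained model is of order $r^2$.

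\end{document}
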